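# The price of myopic load balancing under heterogeneous setup delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a fluid model of a cloud service with constant demand. Dispatchers send each task to the server pool that minimizes setup time plus currently observed waiting time, or follow a soft-min version of this rule. Latency is compared with that of the best assignment that leaves a fraction $\delta$ of each pool unused, plus a smoothing term in the soft-min case. If the setup lag is omitted from the dynamics, the ratio is at most $1/\delta$. We prove that with fixed, heterogeneous setup delays its worst case over networks with $n$ pools is $\delta^{-\Theta(n)}$, for $\delta\le1/2$ and large $n$.

The upper bound holds for all rates, capacities, delays and initial conditions. For $\delta\le10^{-3}$ and a suitable initial backlog, the lower bound holds on an open set of networks, for every tie-breaking rule and all small smoothing parameters. With unfavorable tie-breaking, exponential growth in $n$ occurs at every load and for every setup distribution, starting from an empty system. Counting tasks in setup as part of the queue restores the factor $1/\delta$.

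*Key words:* cloud networks, load balancing, heterogeneous delays, price of anarchy, fluid models.

## 1 Introduction

A task sent to a remote server pool does not join the queue at once. It must first cross a network or fetch its data, and the time required depends on both the task and the pool. This setup time is a cost, which the dispatcher weighs against congestion. It is also a lag, during which the task is invisible to other dispatchers.

Paganini and Goldsztajn [8] analyze the myopic rule that minimizes setup time plus observed waiting time. Keeping the cost and neglecting the lag, they prove that its soft-min version converges globally to an equilibrium with near-optimal setup cost. They observe that the lag could produce oscillations, and go on to design a different controller. This leaves open whether the oscillations are a modest correction to the equilibrium or make it meaningless as a prediction.

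Delayed feedback is well known to make dispatchers herd onto pools that look idle [6, 7]. Bifurcations have been analyzed for symmetric queues [9], and gradient-based routing has been designed to tolerate network latencies [2, 3]. The closest worst-case analysis concerns instantaneous dynamic equilibria in transportation [5]. For single-sink networks with finite inflow volume $U$ and total travel time $\tau$, Graf and Harks [4] bound the worst-case termination time between $\Omega(U\log\tau)$ and $O(U\tau)$. We know of no earlier determination of the worst-case long-run latency under persistent demand and heterogeneous setups.

Let $n$ be the number of pools and $\delta$ the spare fraction of capacity in the benchmark. Without lag, the loss is at most a factor $1/\delta$. With a single fixed setup time and exact minimization, it is at most $n$. Heterogeneity changes the answer:

- For fixed setup times and $\delta\le10^{-3}$, the loss can reach $(672\delta)^{-\lfloor(n-1)/2\rfloor}$ from a suitable initial backlog. This holds for every tie-breaking rule, for small smoothing, and under small perturbations of the network.
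- For fixed setup times, the loss never exceeds $2n\,9^n\delta^{-n-1}$, however disparate the rates, capacities and delays.
- For every load and setup distribution, including the exponential setup queues of [8], some tie-breaking produces a loss exponential in $n$ from an empty system.

The lower bounds come from the two roles of the setup time. A herd creates waiting times much longer than the lag that caused it. These make distant pools attractive, and distant pools have longer lags, which create larger herds. Chaining amplifying gadgets is an idea familiar from adversarial queueing [1], although here the demand is constant.

Section 2 gives the model. Sections 3 and 4 contain the lower bounds and Section 5 the upper bound. Section 6 shows how to remove the effect, and Section 7 concludes. A perturbation argument is deferred to the Appendix.

## 2 Fluid model with setup delays

Pool $j=1,\dots,n$ has $c_j>0$ servers of unit rate. Dispatcher $i=1,\dots,m$ receives tasks at constant rate $r_i>0$ and splits them into rates $x_{ij}(t)\ge0$ with $\sum_jx_{ij}=r_i$. We write $R=\sum_ir_i$.

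The setup time of type $i$ at pool $j$ is distributed as $\tau_{ij}\xi$, where $\tau_{ij}\ge0$ and $\xi\geq 0$ has mean one. No metric structure is imposed on $\tau$. The pool occupancies and the populations in setup are given by

$$\dot q_j=I_j-\min(q_j,c_j),\qquad I_j(t)=\sum_i\mathbb E\,x_{ij}(t-\tau_{ij}\xi),\tag{1}$$

$$z_{ij}(t)=\int_0^\infty x_{ij}(t-s)\Pr(\tau_{ij}\xi>s)\,ds .$$

The case $\xi\equiv1$, which we call *fixed setups*, is the delay-differential model of [8]. Exponential $\xi$ gives their model with setup queues. An initial condition consists of $q(0)\ge0$ and a history $0\le x_{ij}(t)\le r_i$ for $t<0$.

The queue at pool $j$ is $Q_j=[q_j-c_j]^+$, and its waiting time is $\mu_j=Q_j/c_j$. Almost everywhere,

$$\dot\mu_j=I_j/c_j-1\ \text{ where }\mu_j>0,\qquad \dot\mu_j=0\ \text{ where }\mu_j=0.\tag{2}$$

In particular, $\dot\mu_j\ge-1$.

The *myopic rule* with parameter $\epsilon>0$ is

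$$x_{ij}=r_i\frac{e^{-(\tau_{ij}+\mu_j)/\epsilon}}{\sum_ke^{-(\tau_{ik}+\mu_k)/\epsilon}}.\tag{3}$$

For $\epsilon=0$ it allows any measurable rates supported on $\arg\min_j(\tau_{ij}+\mu_j)$. A *trajectory* is a solution of (1) under this rule.

We measure performance by the number of tasks that have not started service,

$$N=\sum_{i,j}z_{ij}+\sum_jQ_j .$$

Let $\underline J$ and $\overline J$ be the lower and upper limits of $\frac1t\int_0^tN$. By Little's law, $\underline J/R$ and $\overline J/R$ measure the mean delay to service.

For $0<\delta<1$, the benchmark is

$$\mathrm{OPT}_\delta=\min\Big\{\sum_{i,j}\tau_{ij}x_{ij}\ :\ x\ge0,\ \sum_jx_{ij}=r_i,\ \sum_ix_{ij}\le(1-\delta)c_j\Big\}.$$

This is the problem targeted by the proximal controller of [8]. We assume it is feasible, fix a minimizer $x^*$, and set

$$P=\mathrm{OPT}_\delta+\epsilon R\log n .$$

The mean delay chosen by (3) is within $\epsilon\log n$ of the smallest one. Comparing with $x^*$ gives

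$$\sum_{i,j}x_{ij}(\tau_{ij}+\mu_j)\le P+(1-\delta)\sum_jc_j\mu_j .\tag{4}$$

The following baseline is a version of the bicriteria bound of Roughgarden and Tardos [10].

**Proposition 1.** *If the lag is neglected, so that $I_j=\sum_ix_{ij}$, then the upper time average of $\sum_{i,j}\tau_{ij}x_{ij}+\sum_jQ_j$ is at most $P/\delta$. In particular, $N\le P/\delta$ at every equilibrium of (1).*

*Proof.* The function $V=\sum_jQ_j^2/(2c_j)$ satisfies $\dot V=\sum_{i,j}x_{ij}\mu_j-\sum_jQ_j$. By (4),

$$\dot V+\sum_{i,j}\tau_{ij}x_{ij}+\delta\sum_jQ_j\le P .$$

Integrate and use $V\ge0$. The equilibria are the same with and without the lag. ∎

**Remark 1.** Suppose setups are fixed, all equal to $\tau$, and $\epsilon=0$. Consider a large time $t$ at which some pool has no queue. If pool $j$ was last a minimizer at time $u\le t$, then $\mu_j(u)\le t-u$. Hence only the tasks in setup for $j$ at time $u$, of mass at most $R\tau$, can still be awaiting service there. This gives $N(t)\le nR\tau$. When all pools have queues, $\dot N=R-\sum_jc_j<0$. Therefore $\overline J\le n\,\mathrm{OPT}_\delta$.

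## 3 A cascade of herds

Our first construction shows the mechanism in its simplest form. It makes free use of ties, which by Proposition 1 cannot raise the loss above $1/\delta$ in the absence of lag.

**Theorem 2.** *Fix $\delta\in(0,1)$ and the law of $\xi$. There is an integer $\ell$ such that, for every $K\ge1$, some network with $K\ell+1$ pools has a trajectory with $\epsilon=0$ that starts empty and satisfies*

$$\underline J\ge2^K\,\mathrm{OPT}_\delta>0 .$$

*For $\delta\le1/2$, the same $\ell$ works for all $\delta$.*

*Proof.* Let $\rho=\min(1-\delta,1/2)$. Choose $\Gamma$ with $p=\Pr(1/2<\xi\le\Gamma)>0$, and take

$$\ell\ge\max\{128\Gamma/p,\ 1024/(\rho p^2)\}.$$

Starting from $R_1=1$, define

$$b_k=\frac{\ell T_k}{32},\qquad T_{k+1}=\frac{pb_k}2,\qquad C_k=\frac{16R_k}{\ell},\qquad R_{k+1}=\frac{\rho pR_k}{8}.$$

The $T_k$ increase, and $R_{k+1}T_{k+1}\ge2R_kT_k$. Choose $T_1>0$ small enough that $\ell T_K\le2$.

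**The network.** There are $K$ layers, and layer $k$ has $\ell$ pools of capacity $C_k$. One more pool, the *depot*, has capacity $R/(1-\delta)$ and never has a queue. The dispatchers are as follows.

- A source has rate $R_1$, and setup $T_1$ at the depot and in layer 1.
- Each pool of layer $k$ has a local dispatcher of rate $\rho C_k$. Its setup is $0$ at that pool, and $T_{k+1}$ at the depot and in layer $k+1$, if that layer exists.
- A flexible dispatcher has rate $\sum_kC_k(1+2/T_k)$ and zero setup everywhere.

All other setups equal $2T_{K+1}$, and these pairs are never used. Keeping local traffic at home and sending the rest to the depot shows that $\mathrm{OPT}_\delta=R_1T_1$.

**The induction.** We construct the trajectory layer by layer. Suppose that, from some time on, traffic of rate at least $R_k$ has smallest delay-to-service equal to $T_k$. This traffic may go to the depot or to any pool of layer $k$ without a queue. For $k=1$, the source provides it. We drop the index $k$ where possible.

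The pools of the layer take cyclic turns of length $T/2$. During its turn a pool receives dispatches at rate $R_k$, a burst of total mass $Cb$. Any surplus goes to the depot. To justify this routing, we must check that the pool has no queue during its turn.

Let $y=q/C$ be its normalized occupancy. We will arrange that $y=1$ at the end of each of its turns. At such a time $e$, the mass in setup for the pool is at most

$$Cb\Big(1+\sum_{l\ge1}\Pr(\xi>l\ell/2)\Big)\le2Cb .$$

Including the next burst, at most $3Cb$ of this traffic arrives by the end of the next turn. When $y\ge3/4$, service exceeds local arrivals by at least $C/4$. Without flexible traffic, it follows that throughout the next turn

$$y(t)\le\max\{1-(t-e)/4,\ 3/4\}+3b<1 .$$

Here we used $t-e\ge(\ell-1)T/2>12b$ and $b\le1/16$. The first turn also has $y<1$, since it starts with $y\le1/2$.

Now add flexible traffic at rate $C(1+2/T)$ during a final portion of the turn. This makes $\dot y\ge2/T$ on that portion. By continuity, its length can be chosen so that $y$ first reaches $1$ at the end of the turn. All remaining flexible traffic goes to the depot. Every routing decision is then myopic.

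A fraction at least $p$ of each burst arrives after the turn ends, and within $\Gamma T\le pb/4$ of that time. Therefore

$$\mu(e+s)\ge pb-s>T_{k+1}\qquad\text{for }pb/4\le s<pb/2 .$$

This interval has the length of $p\ell/64$ turns. After an initial transient, at least $p\ell/128$ pools of the layer thus have waiting time above $T_{k+1}$ at every instant. Their local dispatchers have smallest delay-to-service $T_{k+1}$, and total rate at least $\rho C_kp\ell/128=R_{k+1}$.

The depot always offers them this delay, so routing their traffic into layer $k+1$ does not affect layer $k$. This completes the induction.

The traffic diverted from layer $K$ eventually has rate at least $R_{K+1}$ and mean setup $T_{K+1}$. Hence $\underline J\ge R_{K+1}T_{K+1}\ge2^KR_1T_1$. ∎

## 4 A robust cascade

We now remove the dependence on ties and obtain a gain of order $1/\delta$ from every two pools. A large pool accumulates a backlog while a small pool is congested. When the small pool clears, the lag allows a constant fraction of that backlog to be sent to it before its waiting time responds.

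**Theorem 3.** *Assume fixed setups, $0<\delta\le10^{-3}$ and $n\ge3$. There are a network with $n$ pools and an initial condition with the following property. For all data $(r,c,\tau)$ sufficiently close to those of this network, and all sufficiently small $\epsilon\ge0$, every trajectory from this initial condition satisfies*

$$\underline J\ge(672\,\delta)^{-\lfloor(n-1)/2\rfloor}P,\qquad P>0 .$$

In particular, all setups may be taken strictly positive.

### 4.1 The network

Let $K=\lfloor(n-1)/2\rfloor$, and define

$$T_1=1,\qquad B_k=\frac{5T_k}\delta,\qquad T_{k+1}=\frac{B_k}6,\qquad C_k=560^{1-k}.$$

Stage $k=1,\dots,K$ has a *reservoir* $A_k$ of capacity $C_k$ and a *gate* $G_k$ of capacity $\delta C_k/20$. Their waiting times are denoted by $\alpha_k$ and $\sigma_k$. There is also a depot of capacity $3$. The dispatchers are:

| Dispatcher | Rate | Listed setups |
|---|---|---|
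| $\mathsf a_1$ | $1+\delta$ | $0$ at $A_1$; $T_1$ at $G_1$; $3T_1$ at the depot |
| $\mathsf a_k$, $k\ge2$ | $(1-\delta)C_k$ | $0$ at $A_k$; $T_k$ at $G_k$; $3T_k$ at the depot |
| $\mathsf g_k$, $k<K$ | $\delta C_k/40=14\delta C_{k+1}$ | $0$ at $G_k$; $0$ at $A_{k+1}$ |

All unlisted setups equal $5T_K$. For even $n$, add a pool of capacity $3$ with only unlisted setups. Initially $\sigma_k=2B_k$, the other pools are empty, and no task is in setup. Since $R<2$, the depot never has a queue.

Send $\mathsf a_k$ to $A_k$ and $\mathsf g_k$ to $G_k$, except that $\mathsf a_1$ sends rate $2\delta$ to the depot. This assignment is feasible for the benchmark. Moreover, $\mathsf a_1$ cannot be served entirely at zero setup. Thus

$$0<\mathrm{OPT}_\delta\le6\delta .\tag{5}$$

### 4.2 One stroke

Call a trajectory with $\epsilon=0$ *regular* if it uses no unlisted pair, has no queue at the depot, and satisfies $\alpha_k\le3T_k$ for all $k$ at all times.

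Say that stage $k$ is *active from $t_0$* if every interval of length $3B_k$ in $[t_0,\infty)$ contains a time at which $\sigma_k>B_k$.

**Lemma 4.** *On a regular trajectory, suppose that $\sigma_k(t_0)\ge B_k$, and that either $k=1$ or stage $k-1$ is active from $t_0$. Then stage $k$ is active from $t_0$.*

*Proof.* Drop the index $k$. It suffices to find a time in $[t_0+T,t_0+3B]$ at which $\sigma>B$, since the argument can then be repeated from that time. Assume, for a contradiction, that $\sigma\le B$ throughout this interval. Let

$$t_1=\inf\{t\ge t_0:\ T+\sigma(t)\le\alpha(t)\}.$$

On $[t_0,t_1)$, dispatcher $\mathsf a_k$ sends nothing to the gate. Since $\alpha\le3T$ and $\dot\sigma\ge-1$, we have $t_1\ge t_0+B-2T$.

**The reservoir fills.** Write $y=q_A/C$. Consider an interval $(s,t)\subset[t_0,t_1]$ on which $\alpha<3T$. There $\mathsf a_k$ sends all its traffic to the reservoir. We claim that

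$$y(t)-y(s)\ge\delta(t-s)-42\delta T.\tag{6}$$

For $k=1$ this follows from the rate $1+\delta$.

For $k\ge2$, recall that $B_{k-1}=6T$. Every interval of length $18T$ contains a time at which $\sigma_{k-1}>6T$, and then $\sigma_{k-1}>3T$ for a further time $3T$. Hence $\sigma_{k-1}>3T$ on a subset of $(s,t)$ of measure at least $(t-s)/7-3T$. On this subset, $\mathsf g_{k-1}$ sends its full rate $14\delta C$ to the reservoir. Subtracting the deficit $\delta C$ left by $\mathsf a_k$ gives (6).

We deduce that

$$\alpha(t)\ge2T\qquad\text{for finite }t\in[t_0+B-2T,\ t_1].\tag{7}$$

Indeed, if $\alpha$ takes the value $3T$ in $[t_0,t]$, apply (6) from the last such time. Otherwise apply it from $t_0$, which gives $y(t)\ge5T-44\delta T\ge1+2T$.

**The gate opens.** No task of $\mathsf a_k$ reaches the gate during $(t_0+T,t_1+T)$, and $\mathsf g_k$ supplies at most half of the gate's capacity. On this interval,

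$$-1\le\dot\sigma\le-1/2\quad\text{while }\sigma>0.\tag{8}$$

Before $t_1$ we have $\sigma>0$: initially because $\dot\sigma\ge-1$, and afterwards by (7) and the definition of $t_1$. Since $\sigma(t_0+T)\le B$, it follows that $t_1\le t_0+T+2B$. Moreover,

$$\sigma(t_1)=\alpha(t_1)-T\in[T,2T].$$

**The reservoir discharges.** On $(t_1,t_1+T)$ we have $0<\sigma<2T$ and $\alpha>0$. The gate is therefore strictly better than the depot for $\mathsf a_k$. If $x$ denotes the rate it sends to the gate, then

$$\dot\alpha\ge-\delta-x/C .$$

Put $d=\alpha-T-\sigma$, so that $d(t_1)=0$. Wherever $d<0$ we would have $x=0$, and hence $\dot d>0$ by (8). Thus $d\ge0$ throughout.

Where $d>0$, we have $x\ge(1-\delta)C$. Almost everywhere on $\{d=0\}$, we have $\dot\alpha=\dot\sigma\le-1/2$, which forces $x\ge(1/2-\delta)C$.

A mass of at least $CT/3$ therefore reaches the gate during $(t_1+T,t_1+2T)$. The gate is full at the start of this interval, so

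$$\sigma(t_1+2T)\ge\frac{20T}{3\delta}-T=\frac{4B}3-T>B .$$

Since $t_1+2T\le t_0+3B$, this is a contradiction. ∎

### 4.3 Persistence

The strict inequality produced by Lemma 4 allows the oscillation to survive perturbations.

**Lemma 5.** *For all data sufficiently close to those of Section 4.1, and all sufficiently small $\epsilon\ge0$, every trajectory from the stated initial condition satisfies, for all $t\ge0$ and all $k$,*

$$\alpha_k(t)<4T_k,\qquad \sigma_k(t)<8B_k,\qquad \max_{[(t-3B_k)^+,\,t]}\sigma_k>B_k.\tag{9}$$

The proof is in the Appendix.

*Proof of Theorem 3.* By (9) and $\dot\sigma_K\ge-1$, we have $\sigma_K>B_K/2$ for a long-run fraction of time at least $1/7$. With the unperturbed capacities, the average queue at $G_K$ is thus at least

$$\frac{\delta C_K}{20}\cdot\frac{B_K}{14}=\frac{C_KT_K}{56}=\frac{(672\delta)^{1-K}}{56}=2\,(672\delta)^{-K}\cdot6\delta .$$

The assignment used for (5) remains feasible under small perturbations if any excess is sent to the depot. Hence $P\le6\delta+o(1)$ as the perturbation and $\epsilon$ vanish. The spare factor $2$ absorbs this error and the change in the capacity of $G_K$. ∎

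## 5 Upper bound

One might suspect that a fixed number of pools could amplify indefinitely, by reusing them with ever longer delays. We show that this is impossible.

**Theorem 6.** *Assume fixed setups. For every network with $n$ pools for which the benchmark is feasible, every $\epsilon\ge0$ and every initial condition, each trajectory satisfies*

$$\limsup_{t\to\infty}N(t)\le2n\,9^n\,\delta^{-n-1}P .$$

The proof links tasks into chains, each of which ends with probability at least $\delta$ at every step. It then bounds the creation of new chains by induction on the number of pools available to them.

### 5.1 Homes and allowances

Let $w_j(t)=t+\mu_j(t)$. This function is continuous and nondecreasing. Under first-come, first-served order, a task reaching pool $j$ at time $v$ enters service at time $w_j(v)$.

Give each task of type $i$ a *home* $h$, with probability $x^*_{ih}/r_i$. We also give it an *allowance* $\beta\ge0$ such that, if it is dispatched to pool $j$ at time $u$,

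$$\tau_{ij}+w_j(u)\le w_h(u)+\beta.\tag{10}$$

For $\epsilon=0$, take $\beta=\tau_{ih}$. For $\epsilon>0$, use the standard representation of (3): a task minimizes $\tau_{ij}+\mu_j-\epsilon g_j$, where the $g_j$ are independent standard Gumbel variables. Then

$$\beta=\tau_{ih}+\epsilon\big(\max_kg_k-g_h\big)$$

satisfies (10) and has mean $\tau_{ih}+\epsilon\log n$.

Let $\lambda_h(d\beta)$ be the rate of tasks with home $h$ and allowance in $d\beta$. This measure does not depend on time, and its mass is at most $(1-\delta)c_h$. The numbers $P_h=\int\beta\,\lambda_h(d\beta)$ sum to $P$. Define

$$\theta_h=\frac{2nP_h}{\delta c_h},\qquad D=\sum_hc_h\theta_h=\frac{2nP}\delta .$$

Markov's inequality gives

$$\frac{\lambda_h((\theta_h,\infty))}{c_h}\le\frac\delta{2n}.\tag{11}$$

### 5.2 Threads

A *slot* is a pair $(h,u)$ with $u\ge0$. Let $\nu$ be the measure on slots with density $c_h\,du$.

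A *thread* is a particle moving between slots as follows. At $(h,u)$ it picks a task with home $h$ dispatched at time $u$, with probability equal to the rate of such tasks divided by $c_h$. With the remaining probability, at least $\delta$, it dies. In particular, its allowance is drawn from $\lambda_h/c_h$, independently of the past.

The thread carries the task until it enters service. If the task reaches pool $j$ at time $v$ and $\mu_j(v)>0$, the thread moves to the slot $(j,w_j(v))$. If $\mu_j(v)=0$, the thread dies on arrival. This defines a sub-Markov kernel $\mathcal K$ along which time increases.

By (2), $\dot w_j=I_j/c_j$ on $\{\mu_j>0\}$. Tasks that have waited therefore enter service at rate at most $c_j$, so $\nu\mathcal K\le\nu$. Let threads be born with intensity $\nu_0=\nu-\nu\mathcal K$. Their total occupation measure is

$$\sum_{k\ge0}\nu_0\mathcal K^k=\nu ,$$

because the mass of $\nu\mathcal K^k$ on any bounded time interval decays at least as fast as $(1-\delta)^k$. Consequently, the threads carry exactly the tasks dispatched after time zero.

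A thread is *alive at $t$* if it carries a task dispatched by time $t$ that enters service after $t$. Put $t_*=\max_jw_j(\max_{i,k}\tau_{ik})$. By that time all initial tasks have entered service. For $s\ge t_*$, the mass of threads alive at $s$ is therefore $N(s)$. Furthermore, up to null sets:

**(F)** The slots $(j,u)$ with $s<u<w_j(s)$ are occupied exactly by the threads waiting at pool $j$ at time $s$, one slot each.

Indeed, the tasks of those threads enter service at rate $c_j$ on this interval, which exhausts $\nu$.

### 5.3 Induction on the available pools

For $t_*\le s\le t$, let $Y(s,t)$ be the mass of threads born in $(s,t]$ and alive at $t$. In the window $(s,t)$, call pool $j$

- *frozen* if $w_j(s)\ge t$;
- *quiet* if $w_j(t)\le w_j(s)+\theta_j$;
- *open* if it is neither frozen nor quiet.

A frozen or quiet pool remains so in every subwindow.

By (F), threads born after $s$ visit no slot of a frozen pool during the window. Let $\mathcal D$ be the set of threads born after $s$ that visit a slot $(j,u)$ with $j$ quiet and $u\le w_j(t)$. Again by (F), these visits have $u\ge w_j(s)$. Thus $\mathcal D$ has mass at most $D$.

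Fix a finite horizon. Let $M_p$ be the supremum of $Y$ over windows within this horizon that have at most $p$ open pools. These numbers are finite. If no pool is open, every thread born in the window belongs to $\mathcal D$, so $M_0\le D$.

**Lemma 7.** *For $1\le p\le n$,*

$$M_p\le3M_{p-1}+(1-\delta/2)M_p+D+P .$$

*Proof.* It suffices to consider a window $(s,t)$ whose set $O$ of open pools has size exactly $p$. Define

$$t_1=\min\Big\{u\ge s:\ \max_{h\in O}w_h(u)\ge t\Big\},$$

$$t_2=\min\Big\{u\ge s:\ \max_{h\in O}\big(w_h(u)+\theta_h\big)\ge t_1\Big\}.$$

Then $s\le t_2\le t_1\le t$. We divide the threads counted by $Y(s,t)$ into three groups.

**(a) Threads born after $t_2$.** Some pool of $O$ is frozen in $(t_1,t)$. Also, some $h\in O$ satisfies $w_h(t_2)+\theta_h\ge t_1$. Split $(t_2,t_1)$ at the first time at which $w_h\ge t_1$. Pool $h$ is quiet in the first part and frozen in the second.

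Each of these three windows has at most $p-1$ open pools. A thread alive at $t$ is also alive at the end of the window in which it was born. This group therefore has mass at most $3M_{p-1}$.

**(b) Threads born by $t_2$ that visit a slot during $(t_2,t]$.** They are alive at $t_2$ and survive their next slot. Their mass is at most

$$(1-\delta)Y(s,t_2)\le(1-\delta)M_p .$$

**(c) The remaining threads.** Set aside those in $\mathcal D$, at a cost of $D$. Each of the others has a last slot $(h,u)$ before $t$, with $s<u<t_2$ and $h\in O$. Its task goes to some pool $j$ and arrives at time $v=u+\tau_{ij}$, with $w_j(v)>t$. We claim that

$$\tau_{ij}+w_j(u)\ge t_1.\tag{12}$$

If $j$ is frozen, then $w_j(u)\ge t$. If $j$ is open, then $w_j(v)>t$ forces $v\ge t_1$. If $j$ is quiet, then $v>t$, since otherwise the thread would belong to $\mathcal D$. As $\tau_{ij}+w_j(u)\ge v$, the claim holds in each case.

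By (10) and (12), $w_h(u)+\beta\ge t_1$. Since $u<t_2$, the definition of $t_2$ implies that $\beta>\theta_h$.

Now fix $h$ and $\beta$. The times $u\in(s,t_1)$ with $w_h(u)\ge t_1-\beta$ form an interval. Let $s'$ be its left endpoint, so that $w_h(s')\ge t_1-\beta$. By (F), the slots of pool $h$ in $(s',w_h(s'))$ that are occupied by threads born after $s$ have mass at most $Y(s,s')\le M_p$. The rest of the interval has slot measure at most $c_h\beta$.

Integrating over the allowance and using (11), we bound the mass of these threads by

$$\sum_h\int_{(\theta_h,\infty)}(M_p+c_h\beta)\,\frac{\lambda_h(d\beta)}{c_h}\le\frac\delta2M_p+P .$$

Adding the three groups proves the lemma. ∎

*Proof of Theorem 6.* Since $P\le D/2$, Lemma 7 gives $M_p\le(6M_{p-1}+3D)/\delta$. By induction,

$$M_p\le(9/\delta)^pD .$$

This bound does not depend on the horizon, so $Y(t_*,t)\le(9/\delta)^nD$ for all $t\ge t_*$. The threads born by time $t_*$ have finite total mass, and almost all have finite lifetime. Their contribution to $N(t)$ therefore tends to zero. ∎

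We can now state the worst-case growth rate.

**Corollary 8.** *For fixed setups, let $\Lambda(n,\delta)$ be the supremum of $\overline J/P$ over all networks with $n$ pools, all $\epsilon\ge0$ and all trajectories, subject to $0<P<\infty$. There are absolute constants $k_1,k_2,n_0>0$ such that*

$$\delta^{-k_1n}\le\Lambda(n,\delta)\le\delta^{-k_2n}\qquad\text{for }0<\delta\le1/2,\quad n\ge n_0 .$$

*Proof.* The upper bound follows from Theorem 6. For the lower bound, use Theorem 3 when $\delta\le672^{-2}$. Otherwise $\log(1/\delta)$ is bounded, and Theorem 2 applies after unused pools are added. ∎

## 6 Balancing with a setup-aware signal

The cascades depend on traffic that has been assigned to a pool but is absent from its signal. Suppose each pool is notified of assignments when they are made, as it is for the virtual queues of [8]. It can then announce

$$\hat\mu_j=\frac{Q_j+\sum_iz_{ij}}{c_j}\tag{13}$$

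in place of $\mu_j$. Accounting for tasks in transit is an established idea [11, 12]. Here it recovers the constant of Proposition 1 exactly.

**Proposition 9.** *Use $\hat\mu$ in the myopic rule. For every network with a feasible benchmark, every law of $\xi$, every $\epsilon\ge0$ and every initial condition, each trajectory satisfies $\overline J\le P/\delta$.*

*Proof.* Write $N_j=c_j\hat\mu_j$. Almost everywhere,

$$\dot N_j\le\sum_ix_{ij}-c_j\mathbf 1\{Q_j>0\}.$$

Hence $V=\sum_jN_j^2/(2c_j)$ satisfies $\dot V\le\sum_{i,j}x_{ij}\hat\mu_j-\sum_jQ_j$. Inequality (4) holds with $\hat\mu$ in place of $\mu$, so

$$\dot V+\sum_{i,j}\tau_{ij}x_{ij}+\sum_jQ_j\le P+(1-\delta)N .$$

The mass of initial tasks still in setup tends to zero, which gives $\int_0^tz_{ij}\le\tau_{ij}\int_0^tx_{ij}+o(t)$. Integrating, we obtain $\delta\int_0^tN\le Pt+o(t)$. ∎

## 7 Conclusion

With fixed heterogeneous setups, the worst-case loss of myopic load balancing is $\delta^{-\Theta(n)}$ for $\delta\le1/2$ and large $n$, although every equilibrium loses at most a factor $1/\delta$. The equilibrium can therefore underestimate latency by a factor exponential in the number of pools. Including tasks in setup in the congestion signal restores the bound $1/\delta$.

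Two questions remain open. As $\delta\to0$, our exponents are $\lfloor(n-1)/2\rfloor$ and $n+1$, and we have not determined the exact one. For random setups we have proved only the lower bound of Theorem 2, which uses tie-breaking. We do not know whether Theorems 3 and 6 extend to exponential setups.

## Appendix: Proof of Lemma 5

Suppose the lemma fails. Then there are trajectories $(q^l,x^l)$, with data converging to those of Section 4.1 and $\epsilon_l\to0$, for which (9) fails at a first time $t_l>0$. The weak versions of all inequalities in (9) hold on $[0,t_l]$. At $t_l$, one of them is an equality, and we may assume it is the same one for all $l$.

**Passing to the limit.** Along a subsequence, either $t_l$ converges or $t_l\to\infty$. In the second case, shift time by $t_l$.

The rates $x^l$ are uniformly bounded. The functions $q^l$ are uniformly Lipschitz, and they are bounded up to time $t_l$ by (9) and the excess capacity of the remaining pools. A further subsequence has $q^l\to q$ locally uniformly and $x^l\to x$ weak-$*$ in $L^\infty$.

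The integrated form of (1) passes to the limit, including the converging delays. If a pool is strictly suboptimal for a dispatcher at some time in the limit, the corresponding rates $x^l_{ij}$ tend to zero uniformly near that time. Thus $(q,x)$ is a trajectory of the unperturbed network with $\epsilon=0$, and its depot has no queue.

In the first case, this trajectory starts from the stated initial condition. In the second, it is defined on $\mathbb R$ and satisfies the weak form of (9) for $t\le0$, with maxima taken over $[t-3B_k,t]$. In both cases, equality holds somewhere in (9). We show that this is impossible.

**The limit is regular.** As long as $\alpha_k\le4T_k$ for all $k$, every dispatcher has a listed option with delay below $5T_K$. No unlisted pair is then used.

When $\alpha_k>3T_k$, dispatcher $\mathsf a_k$ avoids $A_k$. The only remaining inflow is at most $14\delta C_k$, so $\dot\alpha_k\le-1/2$. Thus $\alpha_k$ cannot cross $3T_k$ upwards. In the second case, it also cannot have exceeded $3T_k$ throughout the past, because it is bounded there. Hence $\alpha_k\le3T_k$ at all times, and the trajectory is regular.

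**The gates stay below $8B_k$.** When $\sigma_k>2T_k$, dispatcher $\mathsf a_k$ strictly prefers the depot to $G_k$. During an excursion above $2T_k$, the gate receives only local traffic, at no more than half its capacity, and tasks that were already in setup. The latter have mass at most $(1+\delta)C_kT_k$. Therefore

$$\sigma_k\le2T_k+4(1+\delta)B_k<8B_k .$$

In the first case, the initial excursion starts at $2B_k$ with no tasks in setup, so it obeys the same bound. In the second, an excursion extending infinitely far into the past is again excluded by boundedness.

**Every stage is active.** In the first case, $\sigma_k(0)=2B_k$ for all $k$. Lemma 4 and induction on $k$ show that every stage is active from time zero.

In the second case, each $\sigma_k$ is at least $B_k$ at arbitrarily early times. The same induction shows that every stage is active from every time.

All inequalities in (9) are therefore strict on the limiting trajectory, a contradiction. ∎
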